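# Blind Matching with Fast Concessions: An Exponential Lower Bound, with a Threshold for a Coin-Toss Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blind matching algorithm (BLMA) of Hamza and Shamma reaches an $\epsilon$-pairwise stable outcome with probability one whenever single agents lower their aspirations by a step $\delta<\epsilon$. We ask how small $\delta$ must be for convergence in polynomial time. Let $n$ be the size of the larger side, let $\eta$ be the success probability of a feasible negotiation, and put $\lambda=\eta\epsilon/(n\delta)$. We construct a market with non-transferable utility in which the BLMA, started from zero aspirations, needs $\exp(\Omega(ne^{-5\lambda}))$ expected stages under every negotiation rule that meets a weak efficiency condition. For such rules, a polynomial guarantee requires $\delta=O(\eta\epsilon/(n\log n))$. We then study a variant in which a coin toss decides who concedes when two single agents fail to agree. The lower bound still applies. However, once $\lambda$ exceeds a logarithmic threshold, the variant converges in polynomial time in every market, provided that negotiations depend only on the pair and its current aspirations. For this variant, with fixed $\eta$ and polynomially many payoff levels, the critical step size is thus determined up to a constant factor.

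## I. Introduction

Aspiration dynamics describe how a two-sided market can settle when nobody knows anyone else's utility. Agents demand more after they find a partner and less after they are rejected. Hamza and Shamma [1] gave a general version, the BLMA, which covers both transferable and non-transferable utility. A match raises both aspirations by at least $\epsilon$, and a rejected single agent concedes $\delta$. Their main theorem states that $\delta<\epsilon$ suffices for convergence with probability one. It gives no explicit rate.

In this paper, we study how far that theorem can be strengthened towards polynomial-time convergence. A single agent who has a willing partner does not know it, and keeps conceding at meetings with other agents. With $n$ agents per side and negotiation success probability $\eta$, it may overshoot by about $n\delta/\eta$. The relevant parameter is therefore

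$$\lambda=\frac{\eta\epsilon}{n\delta},$$

the ratio of $\epsilon$ to this overshoot.

Our first result is a lower bound. We build one market, independent of $\delta$, in which rare overshoots keep restarting the dynamics. From zero aspirations, convergence takes $\exp(\Omega(ne^{-5\lambda}))$ expected stages. This is exponential in $n$ for any fixed ratio $\epsilon/\delta$, such as the ratio 3 simulated in [1]. It is still $\exp(\Omega(\sqrt n))$ when $\lambda=(\ln n)/10$, where the typical overshoot is a vanishing fraction of $\epsilon$. The negotiation rule may use the entire history, but it must meet a weak efficiency condition. The bound also covers adaptive concessions, a speed-up suggested in [1], if their sizes lie in $[\delta,\epsilon]$.

Our second result shows that the logarithmic range cannot be extended for a slight variant, BLMA-C, to which the lower bound also applies. In BLMA-C, when two single agents fail to agree, only one of them concedes. Suppose that payoffs are bounded by $\gamma$, that negotiations depend only on the pair and its aspirations, and that $\lambda\ge C\ln(n\gamma/(\eta\epsilon))$ for an absolute constant $C$. Then BLMA-C converges in every market in expected time polynomial in $n\gamma/(\eta\delta)$. We do not prove this upper bound for the unmodified BLMA.

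Section II discusses earlier work. Section III presents the model and the lower bound, Section IV gives the upper bound and the resulting threshold, and Section V concludes.

## II. Related Literature

### A. Convergence Times in Matching Theory

Roth and Vande Vate [2] showed that satisfying random blocking pairs leads to a stable marriage. Ackermann et al. [3] proved that this can take exponential time, and Rudov [4] extended their bound to a large class of markets with a unique stable matching. In these processes, an abandoned agent is at once willing to take any acceptable partner. Our lower bound holds even though agents concede gradually.

The BLMA builds on the dynamics of Nax and Pradelski [5] for transferable utility. The closest work to ours concerns that setting. Pradelski [6] and Pradelski and Nax [7] show that aspiration dynamics can be exponentially slow. They obtain fast convergence through a market sentiment that temporarily makes one side more flexible than the other. Leshno and Pradelski [8] prove an exponential lower bound for memoryless dynamics, and a polynomial bound for a reservation-value dynamic in homogeneous markets. Assadi et al. [9] obtain polynomial convergence for a double oral auction.

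To our knowledge, earlier work does not locate the concession speed that separates slow from fast convergence. Our upper bound needs no sentiment, homogeneity, auctioneer or transferable utility.

### B. Averages of Commuting Operators

A fixed point of a proper convex combination of commuting linear contractions is fixed by each of them. This is due to Brunel and Falkowitz; see [10], [11]. Foguel and Weiss [12] give a square-root estimate of the same kind. Claim 7 below adapts that classical idea to kernels that commute only approximately. We combine it with the observation, used in Claim 3 of [1], that moves by the singles of one side cannot continue indefinitely.

## III. A Lower Bound for the BLMA

### A. Setup

We use the model of [1]. The two sides $\mathcal K$ and $\mathcal L$ have $K$ and $L$ agents, and $n=\max(K,L)\ge2$. Fix $0<\delta<\epsilon\le\gamma$ and $\eta\in(0,1]$. All functions and rules are assumed measurable.

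**Definition 1.** *A **matching problem** assigns to each pair $(k,\ell)\in\mathcal K\times\mathcal L$ an agreement function $\mathcal A_{k\ell}:\mathbb R_+^2\to\{0,1\}$. This function is nonincreasing in both arguments and vanishes if either is at least $\gamma$. The pair has the **contract** $(u,v)$ if $\mathcal A_{k\ell}(a,b)=1$ exactly when $a\le u$ and $b\le v$.*

A *state* consists of aspirations $a_k,b_\ell\in[0,\gamma]$ and a matching $M$ whose pairs satisfy $\mathcal A_{k\ell}(a_k,b_\ell)=1$. We write $c(j)$ for the aspiration of an agent $j$ on either side.

**Definition 2.** *A pair **blocks** if $\mathcal A_{k\ell}(a_k+\epsilon,b_\ell+\epsilon)=1$. A state is **$\epsilon$-pairwise stable**, or simply stable, if no pair blocks and every single agent has aspiration zero.*

Each stage of the BLMA activates a uniformly random pair $(k,\ell)$.

- If the pair blocks, then with probability $\eta$ it matches, and otherwise nothing happens. In a match, a *negotiation rule* chooses new aspirations $a'\ge a_k+\epsilon$ and $b'\ge b_\ell+\epsilon$ with $\mathcal A_{k\ell}(a',b')=1$. Abandoned partners become single and keep their aspirations.
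- If the pair does not block, each single member $j$ *concedes*, that is, $c(j)\leftarrow[c(j)-\delta]^+$.

Here $\eta$ is the success probability, as in the text of [1]. The variant **BLMA-C** differs in one case only. If the activated pair does not block and both members are single, a fair coin selects the one who concedes.

In both algorithms, stable states are absorbing. Let $T$ be the number of stages until a stable state is reached.

**Definition 3.** *A negotiation rule is **blind** if the law of $(a',b')$ depends only on $(k,\ell,a_k,b_\ell)$. A rule, which may depend on the history, is **$\rho$-efficient** if, whenever a pair with a contract $(u,v)$ matches, each of the events $a'\ge\rho u$ and $b'\ge\rho v$ has conditional probability at least $\rho$.*

The second condition excludes rules that almost always discard nearly all of a gain that costs the partner nothing. Every Pareto-efficient rule is 1-efficient. Choosing uniformly among the admissible outcomes is $\tfrac12$-efficient.

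### B. A Market with Two Lines

Let $n\ge10$, $\rho\in(0,1]$ and $m=\lfloor n/2\rfloor-1$, so that $m\ge n/3$. The market contains two lines of agents,

$$x_0,y_0,x_1,y_1,\dots,x_m,y_m\qquad\text{and}\qquad x'_0,y'_0,x'_1,y'_1,\dots,x'_m,y'_m .$$

The $x_i$ and $y'_i$ belong to $\mathcal K$, and the $y_i$ and $x'_i$ belong to $\mathcal L$. If $n$ is odd, add one isolated agent to each side, so that $K=L=n$. We call $x_0$ and $x'_0$ the *hubs*.

Measure payoffs in units of $\epsilon$, and put $H=52n^3/(\eta\rho)$. The contracts are those in the table, together with those obtained by exchanging primed and unprimed agents. All other agreement functions are zero.

| Pair | Range | Payoffs, in order | Blocks exactly when |
|---|---|---|---|
| $x_i,\ y_i$ | $0\le i\le m$ | $2,\ 2$ | $c(x_i)\le1$ and $c(y_i)\le1$ |
| $y_{i-1},\ x_i$ | $1\le i\le m$ | $1,\ 3$ | $c(y_{i-1})=0$ and $c(x_i)\le2$ |
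| $x_i,\ x'_0$ | $1\le i\le m$ | $1,\ H$ | $c(x_i)=0$ and $c(x'_0)\le H-1$ |

A match of the third kind is a *cross match*.

Informally, a cross match gives a hub a high aspiration and removes it from its own line for a long time. Meanwhile, that line settles into the pairs $(y_{i-1},x_i)$. When the hub returns, these pairs must be undone one at a time. Each step gives some $x_i$ a chance to overshoot and make a cross match with the other hub.

**Theorem 1.** *Consider this market, for which $\gamma=53n^3\epsilon/(\eta\rho)$ is a payoff bound. Run the BLMA or BLMA-C from zero aspirations and the empty matching, with any $\delta\in(0,\epsilon)$ and any $\rho$-efficient rule. Then, for every integer $t\ge0$,*

$$\Pr(T\le t)\le4(t+1)\exp\!\left(-\frac{\rho\,n\,e^{-5\lambda}}{18}\right).$$

*The same bound holds if each concession step is chosen in $[\delta,\epsilon]$ as a function of the history.*

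### C. Proof

Take $\epsilon=1$. The bound is trivial if $\lambda>\ln n$, so assume $\lambda\le\ln n$. Put $D=\lceil1/\delta\rceil$, and note that $D\le n^2/\eta$. Any $D$ consecutive concessions lower an aspiration by at least 1 or bring it to zero.

We always have $c(y_i)\le2$, $c(x_i)\le3$ for $i\ge1$, and $c(x_0)\le H$. The same holds in the primed line. Every matched agent has aspiration at least 1.

Embed the stages in continuous time by giving each pair an independent Poisson clock of rate one. Each blocking pair then matches at rate $\eta$. In either algorithm, a single agent with $d$ blocking partners concedes at rate at least $(n-d)/2$. No agent has more than $n/2$ contracts, so this rate is at least $n/4$.

Put $H_0=51n^3/\eta$. A **reset** is a cross match that gives the hub at least $H_0$. We will use two facts.

- Since $\rho H\ge H_0$, each cross match is a reset with conditional probability at least $\rho$.
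- Since $H_0\le H-1$, only a reset can raise a hub's aspiration above $H-1$.

Call an index $i\in\{1,\dots,m\}$ **locked** if $y_{i-1}$ and $x_i$ are matched to each other and $c(x_i)>1$. In that case $c(y_{i-1})=1$. By the table, a locked index $i$ stays locked until $y_{i-1}$ matches with $x_{i-1}$.

**Claim 1.** *Every stable state matches $x_i$ with $y_i$, and $x'_i$ with $y'_i$, for all $i$.*

**Proof.** Consider a stable state. If $y_i$ is not matched with $x_i$, it is single or matched with $x_{i+1}$, so $c(y_i)\le1$. If some $x_i$ were matched with $x'_0$, then $c(x_i)=1$ and $(x_i,y_i)$ would block. By symmetry, there are no cross matches.

Now suppose that $i$ is the least index for which $x_i$ is not matched with $y_i$. Then $x_i$ is single and has aspiration zero, so $(x_i,y_i)$ blocks, a contradiction. The primed line is symmetric. ∎

**Claim 2.** *Suppose that $x_0$ has just been reset. With conditional probability at least $1-3e^{-m/2}$, the process reaches a state in which all $m$ indices are locked and $c(x'_0)\le H-1$.*

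**Proof.** Count time from the reset. Let $\tau$ be the hitting time of such a state, and let $\sigma$ be the first time that $c(x_0)\le1$. Before $\sigma$, the hub $x_0$ is neither matched nor blocking with $y_0$.

Suppose that the indices $1,\dots,i-1$ are locked at some time before $\sigma$. They then stay locked until $\sigma$, and $c(x_{i-1})>1$ throughout. Hence $y_{i-1}$ can only be single or matched with $x_i$. Unless $\sigma$ intervenes, index $i$ becomes locked within the following three steps.

*Step A.* If $y_{i-1}$ is single, wait until it matches with $x_i$. At most $2D$ concessions bring $c(y_{i-1})$ to zero. If $c(x_i)>2$, then $x_i$ is single and has no blocking partner, and at most $D$ concessions give $c(x_i)\le2$. Only a match with $y_{i-1}$ can raise $c(x_i)$ above 2 again. Thus the pair now blocks until it matches.

*Step B.* If $i$ is not yet locked, then $c(x_i)=1$, and $x_i$ stays with $y_{i-1}$ until it matches with $y_i$. The agent $y_i$ is either single or matched with $x_{i+1}$ at aspiration 1. After at most $D$ concessions we have $c(y_i)\le1$, and $(x_i,y_i)$ blocks until it matches. This match gives $x_i$ exactly 2.

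*Step C.* Now $y_{i-1}$ is single with aspiration 1. Since $c(x_i)=2$ and $c(y_i)\ge1$, the agents $x_i$ and $y_i$ stay together until $y_{i-1}$ takes $x_i$. After at most $D$ concessions, $(y_{i-1},x_i)$ blocks until it matches. This match gives $x_i$ exactly 3, so $i$ is locked.

Once all indices are locked, $x'_0$ is in no cross match and can enter none before $\sigma$. At most $D$ further concessions give $c(x'_0)\le H-1$.

In total, we wait successively for at most $6mD$ concessions, each at rate at least $n/4$, and for at most $3m$ matches, each at rate $\eta$. A sum of $s$ independent exponential variables of equal rate exceeds twice its mean with probability at most $(2/e)^s$. Therefore, except with probability $2e^{-m/2}$,

$$\min(\tau,\sigma)\le\frac{48mD}{n}+\frac{6m}{\eta}\le t_0:=\frac{25n^2}{\eta}.$$

The number of activations of $x_0$ by time $t_0$ is Poisson with mean $25n^3/\eta$. It exceeds $50n^3/\eta$ with probability at most $e^{-m/2}$. Otherwise, since each concession is at most 1, we have $c(x_0)\ge n^3/\eta>1$ up to time $t_0$. Then $\sigma>t_0$, and so $\tau\le t_0$. ∎

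**Claim 3.** *From a state as in Claim 2, the conditional probability of reaching stability without another reset is at most $(1-p)^m$, where $p=\rho e^{-5\lambda}/5$.*

**Proof.** Until the next reset, $c(x'_0)\le H-1$. For $1\le i\le m$, let *trial $i$* begin when $c(x_i)$ first falls to at most 1, and end at the next match of $x_i$. A trial begins with a concession, so $x_i$ is single during it.

Index $i+1$ stays locked until $x_i$ matches with $y_i$, which cannot happen before the end of trial $i$. The trials are therefore disjoint and occur in order. By Claim 1, all $m$ trials must be completed before stability.

During trial $i$, while $c(x_i)>0$, the agent $x_i$ has at most two blocking partners. It matches at rate at most $2\eta$ and concedes at rate at least $(n-2)/2\ge2n/5$. It thus reaches zero before matching with conditional probability at least

$$(1+5\eta/n)^{-D}\ge e^{-5\eta D/n}\ge e^{-5\lambda-1/2}.$$

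At zero, unless a reset has already occurred, $x_i$ blocks with $x'_0$ and with at most two other agents. With probability at least $1/3$, either its next match is with $x'_0$ or a reset comes first. A match with $x'_0$ is a reset with probability at least $\rho$.

Hence, given any past with no new reset, a trial contains a reset with probability at least $\rho e^{-5\lambda-1/2}/3\ge p$. ∎

**Claim 4.** *From the initial state, the probability of reaching stability without any reset is at most $e^{-\rho m/6}$.*

**Proof.** Before the first reset, both hubs have aspiration at most $H-1$. Each match involves at most one of the $2m$ agents $x_i,x'_i$ with $i\ge1$. Before each of the first $m$ matches, at least $m$ of these agents are therefore still at zero. If no reset has occurred, each of them blocks with a hub, so the state is not stable.

Only $4m+2\le5m$ contracts are of the first two kinds. The next match is thus a cross match with probability at least $1/6$, and a reset with probability at least $\rho/6$. ∎

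We can now prove Theorem 1. Let $R$ be the total number of resets. If $T\le t$, then $R\le t$. Claim 4 gives $\Pr(T<\infty,R=0)\le e^{-\rho m/6}$.

For $r\ge1$, apply Claims 2 and 3 after the $r$th reset, exchanging the lines if necessary. This gives

$$\Pr(T<\infty,\ R=r)\le3e^{-m/2}+e^{-pm}\le4\exp(-\rho m e^{-5\lambda}/6).$$

Summing over $0\le r\le t$ and using $m\ge n/3$ completes the proof. ∎

## IV. Polynomial Convergence with Slow Concessions

### A. The Upper Bound for BLMA-C

For fixed $\rho$, Theorem 1 gives a superpolynomial bound as long as $\lambda$ is at most a small multiple of $\ln n$. We now show that a logarithmic value of $\lambda$ suffices for BLMA-C.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider any matching problem, any blind rule and any initial state. If $\lambda\ge C\ln(n\gamma/(\eta\epsilon))$, then BLMA-C satisfies*

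$$\mathbb E\,T\le\left(\frac{n\gamma}{\eta\delta}\right)^{82}.$$

We have not tried to optimize the exponent.

The proof has three parts. First, slow concessions make it rare for two matched agents, or two single agents, to block. Second, away from these rare states, the moves of the two sides commute. Third, commutation makes the time-averaged law nearly invariant under the moves of each side alone. Since one side alone cannot keep moving, that law must be concentrated on stable states.

### B. Proof

Put $N=KL$, $V=n\gamma/(\eta\epsilon)$ and $W=n\gamma/(\eta\delta)$. Then $2\le V\le W\le\lambda V^2$. For a sufficiently large $C$, the hypothesis therefore implies

$$\lambda\ge1280\ln W. \tag{1}$$

Note also that $n\le W$ and $N/\eta\le W^2$.

Let $Z_t$ be the state after stage $t$. Since the rule is blind, $(Z_t)$ is a Markov chain, with kernel $P$. For a signed measure, $\|\cdot\|$ denotes the total mass of its variation. Markov kernels do not increase this norm.

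Let $B_2$ be the set of states with a blocking pair whose members are both matched, possibly to each other. Let $B_0$ be the set of states with a blocking pair whose members are both single. Put $B=B_0\cup B_2$.

**Claim 5.** *There is an integer $t_1\le W$ such that $\Pr(Z_t\in B_2)\le W^3e^{-\lambda/16}$ for all $t\ge t_1$.*

**Proof.** Toss the success coin of probability $\eta$ at every stage, whether or not it is needed. A *window* is a run of $w=\lceil\lambda N/(16\eta)\rceil\le\lambda N/(8\eta)$ consecutive stages. Call it *regular* if both of the following hold:

- every pair is activated at least once with a successful coin;
- every agent is activated at most $\epsilon/(2\delta)$ times.

A given pair violates the first condition with probability $(1-\eta/N)^w\le e^{-\lambda/16}$. The number of activations of a given agent is binomial with mean at most $wn/N\le\epsilon/(8\delta)$. By the Chernoff bound, this agent violates the second condition with probability at most $(e/4)^{\epsilon/(2\delta)}\le e^{-\lambda/16}$. A window is thus irregular with probability at most $2n^2e^{-\lambda/16}$.

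Let $t_1=(\lceil2\gamma/\epsilon\rceil+1)w$, so that $t_1\le W/2$. Except with probability $W^3e^{-\lambda/16}$, all windows within the stages $t-t_1+1,\dots,t$ are regular. Assume this, and suppose that two matched agents $k,\ell$ block in $Z_t$.

During a regular window in which the pair blocks throughout, $a_k$ gains at least $\epsilon$ and loses at most $\epsilon/2$. Since $a_k\in[0,\gamma]$, the pair cannot block in all of $Z_{t-t_1},\dots,Z_t$. Let $Z_s$ be the last of these states in which it does not block, and put $j=\lfloor(t-s-1)/w\rfloor$.

The stages $s+1,\dots,t$ are covered by $j+1$ regular windows, so $k$ concedes at most $(j+1)\epsilon/2$ in total during them. The pair matches at least $j$ times during the stages $s+2,\dots,t$. Moreover, if $k$ concedes at all, it must match at least once afterwards, because it is matched in $Z_t$. In that case it gains at least $\max(j,1)\epsilon\ge(j+1)\epsilon/2$.

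Hence $a_k$ is at least as large in $Z_t$ as in $Z_s$. The same holds for $b_\ell$. By monotonicity, the pair does not block in $Z_t$, a contradiction. ∎

Let $S=\lceil W^{80}\rceil$, and let $\nu$ be the average of the laws of $Z_0,\dots,Z_{S-1}$. Then $\|\nu P-\nu\|\le2/S$, and Claim 5 gives

$$\nu(B_2)\le W/S+W^3e^{-\lambda/16}.$$

The number of matched pairs rises by one when two singles match. It can fall only from a state in $B_2$, and then by one. Its expected change at a state $z$ is therefore at least $(\eta/N)\mathbf 1_{B_0}(z)-\mathbf 1_{B_2}(z)$. Summing over $S$ stages yields

$$\nu(B_0)\le(N/\eta)\,\bigl(n/S+\nu(B_2)\bigr).$$

Together with (1), these estimates give

$$\beta:=1/S+2\nu(B)\le4W^5\bigl(1/S+e^{-\lambda/16}\bigr)\le W^{-70}. \tag{2}$$

A **$\mathcal K$-move** is either a concession by a single $k\in\mathcal K$ with positive aspiration, or a match between a single $k\in\mathcal K$ and a matched $\ell\in\mathcal L$. The description of a match includes the new aspirations. Let $Q_+$ be the kernel that performs one stage, keeps the result if it is a $\mathcal K$-move, and otherwise leaves the state unchanged. Define $\mathcal L$-moves and $Q_-$ symmetrically, and put $Q=(Q_++Q_-)/2$.

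From a state outside $B$, a stage of BLMA-C is a $\mathcal K$-move, an $\mathcal L$-move, or no change. This is the step that needs the coin toss. It shows that $Q=(I+P)/2$ at such states, and hence

$$\|\nu Q-\nu\|\le\beta,\qquad\nu(B)\le\beta. \tag{3}$$

**Claim 6.** *For every state $z$,*

$$\|Q_+Q_-(z,\cdot)-Q_-Q_+(z,\cdot)\|\le2\bigl(\mathbf 1_B(z)+Q_+(z,B)+Q_-(z,B)\bigr).$$

**Proof.** We may assume $z\notin B$. At any state outside $B$, the law of the $\mathcal L$-move is as follows. A single $\ell$ with positive aspiration and $d_\ell$ blocking partners concedes with probability

$$\frac{|M|-d_\ell+(K-|M|)/2}{N}.$$

Each single $\ell$ matches with each of its blocking partners with probability $\eta/N$. By blindness, the law of the new aspirations depends only on those two agents and their current aspirations.

Let $f$ be a $\mathcal K$-move with $f(z)\notin B$. It preserves $|M|$, the set of singles in $\mathcal L$, and their aspirations. In $\mathcal K$ it affects only the mover $k$ and, in the case of a match, the displaced agent $k'$. Neither of them blocks with a single agent of $\mathcal L$, in $z$ or in $f(z)$:

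- The agent $k$ is single in $z\notin B$. In $f(z)\notin B$, it is either still single or has a higher aspiration.
- The agent $k'$ is single in $f(z)\notin B$, and it has the same aspiration in $z$.

Consequently, the law of the $\mathcal L$-move is the same at $z$ and at $f(z)$. Moreover, no $\mathcal L$-move available at $z$ affects $k$, $k'$ or the partner of $k'$. Such a move therefore commutes with $f$. The symmetric statements hold with the sides exchanged.

Now draw a $\mathcal K$-move $f$ and an $\mathcal L$-move $g$ independently from their laws at $z$, where either may be the identity. On the event that $f(z)\notin B$ and $g(z)\notin B$, each can serve as the second move after the other, and $g(f(z))=f(g(z))$. This couples the two laws with failure probability at most $Q_+(z,B)+Q_-(z,B)$. ∎

**Claim 7.** *We have $\|\nu Q_\pm-\nu\|\le21\beta^{1/5}$.*

**Proof.** Put $\Delta=(Q_+-Q_-)/2$, so that $Q\Delta-\Delta Q=(Q_-Q_+-Q_+Q_-)/2$. By (3), we have $\|\nu Q^j-\nu\|\le j\beta$ and $\nu Q^j(B)\le(j+1)\beta$. Claim 6 then gives

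$$\|\nu Q^j(Q\Delta-\Delta Q)\|\le\nu Q^j(B)+2\nu Q^{j+1}(B)\le3(j+2)\beta .$$

Fix an integer $r\ge1$, and let $\theta_j=\nu Q^j\Delta Q^{r-1-j}$ for $0\le j<r$. Consecutive $\theta_j$ differ in norm by at most $3r\beta$, and $\|\theta_{r-1}-\nu\Delta\|\le r\beta$. Every $\theta_j$ is therefore within $4r^2\beta$ of $\nu\Delta$.

Let $\xi_1,\dots,\xi_r$ be independent uniform signs. Since $\mathbb E\,Q_{\xi_i}=Q$ and $\mathbb E\,\xi_iQ_{\xi_i}=\Delta$,

$$\frac1r\sum_{j=0}^{r-1}\theta_j=\mathbb E\left[\frac{\xi_1+\dots+\xi_r}{r}\;\nu Q_{\xi_1}\cdots Q_{\xi_r}\right].$$

The right side has norm at most $\mathbb E|\xi_1+\dots+\xi_r|/r\le r^{-1/2}$. As $Q_\pm=Q\pm\Delta$, we obtain

$$\|\nu Q_\pm-\nu\|\le5r^2\beta+r^{-1/2}.$$

Taking $r=\lceil\beta^{-2/5}\rceil\le2\beta^{-2/5}$ proves the claim. ∎

We can now prove Theorem 2. Put $G=\lceil\gamma/\delta\rceil$ and

$$\Phi=\frac{2G}{\epsilon}\sum_{\ell}b_\ell-\sum_k\left\lceil\frac{a_k}{\delta}\right\rceil .$$

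Then $|\Phi|\le4W^2$. Every $\mathcal K$-move increases $\Phi$ by at least one. Indeed, a concession lowers the second sum by one. A match raises the first term by at least $2G$ and the second sum by at most $G$.

By Claim 7, a stage started from $\nu$ is therefore a $\mathcal K$-move with probability at most

$$\int\Phi\,d(\nu Q_+-\nu)\le84W^2\beta^{1/5}.$$

By symmetry, the same bound holds for $\mathcal L$-moves.

Let $U$ be the set of unstable states. A state in $U\setminus B$ either has a blocking pair with exactly one single member, or has no blocking pair and a single agent with positive aspiration. In both cases, a $\mathcal K$-move or an $\mathcal L$-move occurs with probability at least $\eta/(2N)\ge1/(2W^2)$. By (2),

$$\nu(U)\le\beta+336W^4\beta^{1/5}\le337W^{-10}<\tfrac12 .$$

Stable states are absorbing, so $\Pr(T\ge S)\le\nu(U)<1/2$. This holds from every initial state. The Markov property gives $\mathbb E\,T\le2S\le W^{82}$. ∎

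### C. The Threshold

**Proposition 1.** *Fix $\eta,\rho\in(0,1]$. Consider BLMA-C on markets with $n$ agents per side and $\gamma\le n^4\epsilon$, each equipped with any rule that is blind and $\rho$-efficient. There is a constant $c>0$ such that, for large $n$, the worst-case expected convergence time is*

1. *at least $\exp(\Omega(\sqrt n))$ whenever $10\eta\epsilon/(n\ln n)\le\delta<\epsilon$;*
2. *at most $n^{O(1)}$ when $\delta=c\,\eta\epsilon/(n\ln n)$.*

*The first statement also holds for the unmodified BLMA.*

**Proof.** For large $n$, the market of Theorem 1 has $\gamma\le n^4\epsilon$. In the first case, $\lambda\le(\ln n)/10$, so $ne^{-5\lambda}\ge\sqrt n$ and Theorem 1 applies. In the second case, $\lambda=(\ln n)/c$ meets the hypothesis of Theorem 2 when $c$ is small, and $n\gamma/(\eta\delta)=n^{O(1)}$. ∎

## V. Conclusion

The condition $\delta<\epsilon$ guarantees that the BLMA converges, but it permits exponential delay even with Pareto-efficient bargaining. Under a weak efficiency condition, a polynomial guarantee requires $\delta$ to be smaller than $\epsilon$ by a factor of order $(n\log n)/\eta$. For BLMA-C with blind negotiation, fixed $\eta$ and polynomially many payoff levels, a factor of this order is also sufficient.

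We leave open whether Theorem 2 holds when two singles concede simultaneously, as they do in the unmodified BLMA. We also leave open whether Theorem 1 extends to transferable utility, or to rules that are not $\rho$-efficient, such as the rule that raises both aspirations by exactly $\epsilon$.
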